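# Kernel-based interior-point methods on block-diagonal linear programs: the exponent 1/3 and the cost of a hyperbolic barrier term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-update primal-dual interior-point method (IPM) based on an exponential-hyperbolic kernel function (KF), for linear optimization (LO) problems whose constraint matrix is block diagonal with blocks of bounded size. On one such problem, a box, the reported iteration counts barely depend on the number $n$ of variables. We show that, for a fixed update parameter and a threshold $\tau=\Theta(n)$, the best worst-case cost of a barrier update is $n^{1/3}$ up to logarithmic factors. On the same box, with a suitable objective and an admissible starting point, every step-size rule needs $\Omega(n^{1/3})$ inner iterations. An explicit damped ratio test needs $O(n^{1/3}\log^4n)$ per update on every such problem, and $O((n^{1/3}+\log\frac n\epsilon)\log^7n)$ in total.

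We also exhibit a regime in which the hyperbolic form of the barrier term changes the complexity. Let $\tau=n\log^2n$ and $\epsilon=\exp(-n^{1/4})$. The exponential-hyperbolic KF can then need $\Omega(\sqrt n)$ iterations on a box, under every rule that increases the variables by at most a constant factor per step. With $1/t$ in place of $\coth t$, the damped ratio test needs only $O(n^{1/3}\log^{12}n)$.

## 1. Introduction

Kernel-based IPMs originate in the work of Peng et al. [9] and Bai et al. [2]. The best iteration bound that we know for their large-update versions is $O(\sqrt n\log n\log\frac n\epsilon)$. Touil and Chikouche [13] introduced hyperbolic barrier terms, and Guerdouh et al. [6] then proposed the KF

$$\psi_H(t)=\frac{t^2-1}{2}+\sinh^2(1)\left(e^{\coth t-\coth 1}-1\right).\tag{1}$$

They proved the bound $O(\sqrt n\log^2n\log\frac n\epsilon)$. The same bound holds [2] for

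$$\psi_E(t)=\frac{t^2-1}{2}+e^{1/t-1}-1.\tag{2}$$

The two barrier terms have comparable singularities at zero. At infinity, the first flattens exponentially and the second polynomially. The existing bounds do not register this difference.

The only test problem of variable size in [6], Example 5.5, is the box $[0,2]^m$ with a constant objective. The counts reported for $\psi_H$ stay between 9 and 12 while $m$ grows from 5 to 1000. This suggests a question.

> *Is the method essentially independent of the dimension on every problem made of small independent pieces, and does the hyperbolic term affect the answer?*

In the worst case it is not independent of the dimension, and the hyperbolic term can make it slower. Table 1 gives the results for bounded block size, a fixed update parameter and $\tau=\Lambda n$ with $1\le\Lambda\le n$.

**Table 1.** Worst-case numbers of inner iterations. The lower bounds hold on a box.

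| Count | KF | Step size | Bound | Theorem |
|---|---|---|---|---|
| one update | $\psi_H,\psi_E$ | rule (8) | $O(\tau^{1/3}\log^4n)$ | 4.7 |
| one update | $\psi_H,\psi_E$, logarithmic | arbitrary | $\Omega(\tau^{1/3})$ | 5.2 |
| whole run | $\psi_E$ | rule (8) | $O(\Lambda^{5/2}(n^{1/3}+\log\frac n\epsilon)\log^7n)$ | 4.8 |
| whole run | $\psi_H$ | rule (8) | $e^{O(\sqrt\Lambda)}(n^{1/3}+\log\frac n\epsilon)\log^7n$ | 4.8 |
| whole run, $\Lambda\ge10$ | $\psi_H$ | bounded growth | $\Omega\big(n^{1/3}\min\{\log\frac n\epsilon,n^{1/4},e^{\sqrt\Lambda/2}\}^{2/3}\big)$ | 5.3 |

The closest earlier result is that of Todd and Ye [12]. They proved an $\Omega(n^{1/3})$ lower bound for long-step methods with the classical direction on a specially constructed family. Lower bounds for other special polytopes appear in [1, 5]. Our lower bounds need only a box without redundant constraints, and the one for a single update is matched by an upper bound.

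Sonnevend et al. [11] obtained bounds below $\sqrt n$ for special classes of problems, using methods that stay near the central path. We know of no earlier bound of this kind for the algorithm of [6] on block-diagonal problems, and of no earlier separation between (1) and (2). The proof of Lemma 4.5 adapts an idea of Kurdyka [8] and D'Acunto and Kurdyka [4]: compare many trajectories with one semialgebraic curve of extremal points.

Section 2 recalls the algorithm, and Section 3 collects properties of the KFs. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains closing remarks.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e$ for the all-one vector. Products, quotients and scalar functions of vectors are taken componentwise. The subvector of $v$ indexed by $B$ is $v_B$. The block size $k$ and the update parameter $\theta\in(0,1)$ are fixed. Unless stated otherwise, the constants $C$, the implied constants and the meaning of "$n$ large" depend only on $k$ and $\theta$. We assume throughout that $n$ is large, $0<\epsilon\le1$, and $\tau=\Lambda n$ with $1\le\Lambda\le n$.

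## 2. Preliminaries

Consider the pair

$$(P)\ \min\{c^Tx:Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n$ columns. The problem is *$k$-separable* if the columns can be partitioned into *blocks* of at most $k$ columns so that each row of $A$ is supported in one block.

For a strictly feasible point and $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad g=-\nabla\Psi(v).$$

Write $p=\Delta x/x$ and $q=\Delta s/s$. The search direction is determined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad v(p+q)=g.\tag{3}$$

**Algorithm** ([2, 6]).

1. Start with $\mu=1$ and a strictly feasible point whose scaled vector $v^{\rm st}$ satisfies $\Psi(v^{\rm st})\le\tau$. Such a point is called *admissible*.
2. While $n\mu\ge\epsilon$, perform an *outer iteration*:
   - replace $\mu$ by $(1-\theta)\mu$;
   - while $\Psi(v)>\tau$, perform an *inner iteration*: solve (3) and take a step of size $\alpha>0$ that keeps $x$ and $s$ positive.

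We write $\psi'(t)=t-h(t)$ and $\chi(t)=h(t)/t$. Then $g=h(v)-v$ and $p+q=\chi(v)-\mathbf e$. In each block $B$, the vectors $\Delta x_B$ and $\Delta s_B$ are orthogonal. Hence

$$\|v_B(p_B-q_B)\|=\|g_B\|,\qquad \|v_Bp_B\|\le\|g_B\|,\qquad\|v_Bq_B\|\le\|g_B\|,\tag{4}$$

and the duality gap of the block after a step is

$$(x_B^+)^Ts_B^+=(1-\alpha)x_B^Ts_B+\alpha\mu\,v_B^Th(v_B).\tag{5}$$

For fixed $\mu$, every positive vector $v_B$ is the scaled vector of exactly one strictly feasible pair $(x_B,s_B)$, and this pair depends smoothly on $v_B$ [10, Part III]. Put $u_i=\frac12\log(x_i/s_i)$, regarded as a function of $v_B$. For two such pairs, the relation $(x_B-x_B')^T(s_B-s_B')=0$ reads

$$\sum_{i\in B}v_iv_i'\big(2\cosh(u_i-u_i')-2\big)=\|v_B-v_B'\|^2 .$$

Keeping one term, and letting $v_B'\to v_B$ for the second inequality, gives

$$|u_i-u_i'|\le\log\Big(2+\frac{\|v_B-v_B'\|^2}{v_iv_i'}\Big),\qquad \|\nabla u_i\|\le\frac1{v_i}.\tag{6}$$

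## 3. The kernel functions and their properties

For (1) and (2) we have

$$h_H(t)=\frac{\sinh^21}{\sinh^2t}\,e^{\coth t-\coth1},\qquad h_E(t)=t^{-2}e^{1/t-1}.$$

**Lemma 3.1.** *Both KFs have the following properties.*

1. *$h>0$, $h(1)=1$, and $th(t)$ is decreasing.*
2. *$|h'(t)|\le3(1+t^{-2})h(t)$. Hence $1\le\psi''(t)\le1+3(1+t^{-2})h(t)$, and this upper bound is decreasing in $t$.*
3. *$\psi(t)\ge(t^2-3)/2$ and $\psi(t)\ge e^{1/t-2}-2$. Moreover, $\psi(t)\le t^2/2$ for $t\ge1$, and $\psi(t)\le h(t)$ for $t\le1$.*
4. *For $t\ge1$, $e^{-2t}\le h_H(t)\le e^{2-2t}$ and $h_E(t)\ge e^{-1}t^{-2}$.*

*Proof.* The first item holds because $t/\sinh t$ and $\coth t$ decrease.

For the second, $-h_H'/h_H=2\coth t+\sinh^{-2}t\le2+2/t+1/t^2$, and $-h_E'/h_E=2/t+1/t^2$.

For the third, write $\psi(t)=\frac{t^2-1}2-\int_1^th$ and note that $\int_1^\infty h<1$ in both cases. The exponential lower bound follows from (1) and (2), using $\coth t\ge1/t$, $\coth1<2$ and $1<\sinh^21<3/2$.

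The last item follows from $e^{t-1}\sinh1\le\sinh t\le e^t/2$ and $1<\coth t\le\coth1$ for $t\ge1$. ∎

## 4. Analysis of the algorithm

In this section $\psi$ is $\psi_H$ or $\psi_E$. Put

$$\Psi_0=\frac{3\tau}{1-\theta},\qquad L=2+\log(\Psi_0+2)=\Theta(\log n),\qquad\eta=L^{-2}.$$

### 4.1. Growth behavior of the barrier function

**Lemma 4.1.** *If $\Psi(v)\le\tau$, then $\|v\|^2\le5\tau$ and $\Psi(v/\sqrt{1-\theta})\le\Psi_0$. If $\Psi(v)\le\Psi_0$, then*

$$\|v\|^2\le3\Psi_0,\qquad v\ge\mathbf e/L.\tag{7}$$

*Proof.* Lemma 3.1 gives $\|v\|^2\le2\Psi(v)+3n$ and $e^{1/v_i-2}\le\Psi(v)+2$. Since $\psi'(t)\le t$, the update of $\mu$ increases $\Psi$ by at most $\theta\|v\|^2/(2(1-\theta))$. ∎

### 4.2. Decrease of the proximity during a damped step

Fix an outer iteration. Let $v^0$ be the scaled vector just after the update of $\mu$, and let $v^1,v^2,\dots$ be the subsequent ones. We use the damped ratio test

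$$\alpha=\frac{\eta}{\max\{\|p\|_\infty,\|q\|_\infty,L^2U\}},\qquad U=\min\{\tau^{1/3},\,1+\|v^0\|_\infty\}.\tag{8}$$

This rule uses neither $k$ nor the partition into blocks. Put $\omega_i=\alpha|p_i-q_i|$, so that $\omega_i\le2\eta$.

**Lemma 4.2.** *Let $\Psi(v)\le\Psi_0$, and let $\alpha$ be given by (8). Then:*

1. *$\alpha h(v_i)\le3\eta$, and $\alpha\psi''(t)\le1$ for all $t\ge(1-\eta)v_i$;*
2. *$v^+=v+\frac\alpha2g-z$, where $0\le z_i\le\frac14v_i\omega_i^2$ and $\|z_B\|\le\frac12\eta\alpha\|g_B\|$ for every block $B$;*
3. *$\Psi(v^+)\le\Psi(v)-\frac\alpha4\|g\|^2\le(1-\frac\alpha2)\Psi(v)$.*

*Proof.* If $v_i>1$, the first item follows from $\alpha\le\eta$ and Lemma 3.1. Let $v_i\le1$. Then

$$\alpha h(v_i)=\alpha v_i(1+p_i+q_i)\le3\eta v_i .$$

By Lemma 3.1 and (7), $\log h$ changes by $O(\eta L)$ on $[(1-\eta)v_i,v_i]$. Thus $h((1-\eta)v_i)\le2h(v_i)$. For $t\ge(1-\eta)v_i$ we obtain $\alpha\psi''(t)=O(\eta/v_i)=O(1/L)$.

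Next, $v_i^+=v_i\sqrt{(1+\alpha p_i)(1+\alpha q_i)}$, so

$$z_i=\frac{v_i}2\Big(\sqrt{1+\alpha p_i}-\sqrt{1+\alpha q_i}\Big)^2\le\frac{v_i\omega_i^2}{4}.$$

Together with (4), this proves the second item.

Finally, $v^+\ge(1-\eta)v$. Taylor's formula and the first two items give

$$\Psi(v^+)-\Psi(v)\le-g^T(v^+-v)+\frac{\|v^+-v\|^2}{2\alpha}\le-\alpha\|g\|^2\Big(\frac{1-\eta}2-\frac{(1+\eta)^2}8\Big).$$

The last bracket is at least $1/4$. Also $\|g\|^2\ge2\Psi(v)$, because $\psi''\ge1$. ∎

Consequently (7) holds at every iterate, and in each outer iteration

$$\sum_l\alpha_l\le S:=1+2\log\frac3{1-\theta}.\tag{9}$$

By (4) and (7), $\|p\|_\infty$ and $\|q\|_\infty$ are at most $L\|g\|$. Each inner iteration therefore decreases $\Psi$ by $\Omega(\sqrt\tau/L^3)$. So on an arbitrary LO problem, rule (8) needs $O(\sqrt\tau L^3)$ inner iterations per update. In particular, every inner loop is finite.

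### 4.3. Steps restricted by one block

From now on the problem is $k$-separable. A block $B$ *restricts* a step if

$$\max\{\|p_B\|_\infty,\|q_B\|_\infty\}=\eta/\alpha>L^2U.$$

The block is *light* if $\|v_B^0\|\le\sqrt k\,U$, and *heavy* otherwise. With sums over the current outer iteration, define

$$Q_B=1+\|v_B^0\|,\qquad J=\sum_l\alpha_l\|h(v_B^l)\|_1,\qquad Z=\sum_l\|z_B^l\|_1 .$$

**Lemma 4.3.** *For every block, $J\le C(1+Z)$, $J\le CQ_B$, and $\|v_B^l\|\le CQ_B$ for all $l$.*

*Proof.* We claim that

$$\min\{v_i^+,2\}-\min\{v_i,2\}\ge\tfrac\alpha2h(v_i)-3\alpha-z_i .$$

If $v_i\le1$, the left side equals $\frac\alpha2(h(v_i)-v_i)-z_i$. If $1<v_i<4$, it is at least $-2\alpha-z_i$, and $h(v_i)\le1$. If $v_i\ge4$, it vanishes. This proves the claim.

Summing over $l$ and $i\in B$ gives $J\le k(4+6S)+2Z$. Since $v^+\le v+\frac\alpha2h(v)$, we have $\|v_B^l\|\le Q_B+J$. Lemma 4.2 and (9) then yield $Z\le C\eta(Q_B+J)$. As $\eta\to0$, the remaining assertions follow. ∎

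The light blocks may be numerous, but their smallest coordinates all improve at the same time.

**Lemma 4.4.** *The light blocks together restrict at most $CL^3$ steps of an outer iteration.*

*Proof.* By Lemma 4.3, there is a constant $C_1\ge4$ with $\|v_B^l\|\le C_1U$ for all light blocks. Define $t_*<1$ by $h(t_*)=C_1U$. Since $h(1/L)\ge\psi(1/L)\ge\Psi_0\ge C_1U$, we have $t_*\ge1/L$.

Let $\underline v_l$ be the minimum of $t_*$ and all coordinates of $v^l$ in light blocks. Put $H=h(\underline v_l)\ge C_1U$. In a light block, $\|g_B\|\le2\sqrt kH$, and hence $z_i\le\alpha H/8$.

We have $\alpha\psi''\le1$ on $[\underline v_l,\infty)$. If $\underline v_l$ is a coordinate, this is Lemma 4.2. If $\underline v_l=t_*$, it follows from $\alpha\le1/(L^4U)$ and $\psi''\le1+6C_1L^2U$. Thus $t-\frac\alpha2\psi'(t)$ is increasing on this interval, and every coordinate of a light block satisfies

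$$v_i^{l+1}\ge\underline v_l+\tfrac\alpha2(H-\underline v_l)-\tfrac\alpha8H\ge\underline v_l+\tfrac\alpha4H .$$

So $\underline v_{l+1}\ge\min\{t_*,\underline v_l+\alpha H/4\}$ at every step.

If a light block restricts the step, then (4) and (7) give $L^2U<\eta/\alpha\le2\sqrt kLH$. It follows that $H>C_1U$, that is, $\underline v_l<t_*$. It also follows that $\alpha H\ge1/(2\sqrt kL^3)$. This can happen at most $1+8\sqrt kL^3$ times. ∎

For a heavy block, we show that $v_B^l$ stays in a thin tube around a ray, and that $u_i$ cannot oscillate much in such a tube.

We use the uniform monotonicity theorem [3, Chapters 3 and 7]. It says that, for a semialgebraic family of functions of one real variable, there is a number $N$ with the following property. The domain of each member splits into at most $N$ points and open intervals, and on each interval that member is $C^1$ and monotone.

**Lemma 4.5.** *Let $i\in B$, $a\in\mathbb R^B$, $R\ge0$ and $V>0$. For $0<\rho\le1$, put*

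$$\mathcal T(\rho)=\Big\{\zeta:\ \|\zeta-a\|\le R,\ \ \rho\zeta\ge\frac{\mathbf e}{2L},\ \ \rho\zeta_i\ge\frac V2,\ \ \|\rho\zeta\|^2\le3\Psi_0\Big\}.$$

*Let $F(\rho)$ be the maximum of $|\zeta^T\nabla u_i(\rho\zeta)|$ over $\mathcal T(\rho)$, with $F(\rho)=0$ if this set is empty. Then*

$$\int_0^1F(\rho)\,d\rho\le C\Big(L+\frac RV\Big).$$

*Proof.* The block is described by the orthogonal projector onto the kernel of its constraint matrix and by one strictly feasible pair. Regard these data, together with $\mu,a,R,V,L,\Psi_0$, as real parameters. Their number is bounded in terms of $k$.

The functions $x_i$ and $s_i$ are semialgebraic in $v_B$ and the parameters. Hence so is $\nabla u_i=\frac12(\nabla x_i/x_i-\nabla s_i/s_i)$.

Let $\zeta(\rho)$ be the lexicographically smallest maximizer in the compact set $\mathcal T(\rho)$. By the Tarski–Seidenberg theorem, it is semialgebraic in $\rho$ and the parameters. Apply the monotonicity theorem to its coordinates and to the value of $x_i/s_i$ at $\rho\zeta(\rho)$. The domain of $\zeta$ splits into points and intervals whose number is bounded in terms of $k$ only. On each interval, all $\zeta_j(\rho)$ and $u_i(\rho\zeta(\rho))$ are $C^1$ and monotone.

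On such an interval, the chain rule and (6) give

$$F(\rho)\le\Big|\frac d{d\rho}u_i(\rho\zeta(\rho))\Big|+\frac2V\|\zeta'(\rho)\|_1 .$$

By monotonicity and (6), the first term integrates to at most $\log(2+24L^2\Psi_0)\le CL$. The second integrates to at most $4kR/V$. ∎

**Lemma 4.6.** *A heavy block $B$ restricts at most $CL^3Q_B/U$ steps of an outer iteration.*

*Proof.* Put $\lambda=Q_B/U\ge1$ and

$$\rho_l=\prod_{j<l}(1-\alpha_j/2)\ge e^{-S},\qquad\zeta^l=v_B^l/\rho_l.$$

By Lemma 4.2, $\rho_{l+1}(\zeta^{l+1}-\zeta^l)=\frac{\alpha_l}2h(v_B^l)-z_B^l$. Lemma 4.3 therefore gives

$$R:=\sum_l\|\zeta^{l+1}-\zeta^l\|\le e^S(J+Z)\le C(1+Z).\tag{10}$$

Fix $i\in B$ and $V>0$, and apply Lemma 4.5 with $a=\zeta^0$. Suppose that $v_i^l\ge V$. Then $\zeta^l\in\mathcal T(\rho)$ for $\rho_{l+1}\le\rho\le\rho_l$. Go from $v_B^l$ to $v_B^{l+1}$ along the two segments that meet at $\rho_{l+1}\zeta^l$. Using (6) on the second segment, we get

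$$\frac{\omega_i^l}3\le|u_i(v_B^{l+1})-u_i(v_B^l)|\le\int_{\rho_{l+1}}^{\rho_l}F(\rho)\,d\rho+\frac2V\|\zeta^{l+1}-\zeta^l\| .$$

The first inequality holds because $u_i$ changes by $\frac12\log\frac{1+\alpha p_i}{1+\alpha q_i}$. Summation yields

$$\sum_{l:\ v_i^l\ge V}\omega_i^l\le C\Big(L+\frac RV\Big).\tag{11}$$

We now use (11) to bound $R$ itself. By (4), Lemmas 4.2 and 4.3, and $\alpha\le\eta/U$,

$$v_i\omega_i\le\alpha\|g_B\|\le C\alpha Q_B+3\sqrt k\,\eta\le C\eta\lambda .$$

Also $v_i\omega_i\le2\eta v_i$. Hence $z_i\le C\eta\min\{v_i,\lambda\}\,\omega_i$.

Let $V$ run over the numbers $2^j/L\le\lambda$ with $j\ge0$. There are $O(L)$ of them, and their sum is at most $2\lambda$. By (7), $\min\{v_i,\lambda\}\le2\sum_{V\le v_i}V$. So (11) gives

$$Z\le C\eta\sum_V(VL+R)\le\frac CL(\lambda+R).$$

Combining this with (10) and Lemma 4.3, we find that $Z$, $R$ and $J$ are all at most $C(1+\lambda/L)$.

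Now (11) with $V=1/L$ gives $\sum_l\omega_i^l\le C(L+\lambda)$. Moreover,

$$\sum_l\alpha_l|p_i^l+q_i^l|\le S+LJ\le C(L+\lambda).$$

In a step restricted by $B$, some $i\in B$ has $\omega_i+\alpha|p_i+q_i|=2\eta$. There are thus at most $CL^2(L+\lambda)\le CL^3\lambda$ such steps. ∎

### 4.4. Iteration complexity

**Theorem 4.7.** *On a $k$-separable problem, the algorithm with $\psi_H$ or $\psi_E$ and rule (8) performs*

$$O(U\log^4n)=O(\tau^{1/3}\log^4n)$$

*inner iterations in each outer iteration.*

*Proof.* A step restricted by no block has $\alpha=1/(L^4U)$. By (9), there are at most $SL^4U$ such steps. Lemma 4.4 covers the light blocks.

Heavy blocks exist only if $U=\tau^{1/3}$. In that case

$$\sum_{B\text{ heavy}}\frac{Q_B}U\le\frac{2\|v^0\|^2}{U^2}\le\frac{6\Psi_0}{U^2}=O(U),$$

and Lemma 4.6 completes the proof. ∎

Large coordinates disappear over successive updates. The rate at which they do so is controlled by $h$ at large arguments. Put

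$$\bar t=\sqrt{6\Psi_0/n}=\Theta(\sqrt\Lambda),\qquad\kappa=\chi(\bar t)\le\bar t^{\,-2}.$$

By Lemma 3.1, $\Lambda/\kappa=e^{O(\sqrt\Lambda)}$ for $\psi_H$, and $\Lambda/\kappa=O(\Lambda^{5/2})$ for $\psi_E$.

**Theorem 4.8.** *On a $k$-separable problem, the algorithm with $\psi_H$ or $\psi_E$ and rule (8) performs*

$$O\Big(\frac\Lambda\kappa\Big(n^{1/3}+\log\frac n\epsilon\Big)\log^7n\Big)$$

*inner iterations in total. If $\|v^{\rm st}\|_\infty$ is bounded by a constant, the term $n^{1/3}$ can be omitted.*

*Proof.* By (7), at least half of the coordinates of $v$ are at most $\bar t$. Since $th(t)$ decreases,

$$v^Th(v)\ge\tfrac n2\bar t^2\kappa\ge\kappa\|v\|^2 .$$

Fix a block $B$ and put $\pi=n\,x_B^Ts_B/x^Ts$. Updates of $\mu$ do not change $\pi$. From (5) and $\|v\|^2\ge n/L^2$, an inner iteration gives

$$\pi^+\le\frac{\pi}{1+\alpha\kappa}+2L^2\alpha\,v_B^Th(v_B).$$

Let $\pi_j$ be the value of $\pi$ at the start of outer iteration $j=0,1,\dots$. Let $S_j\le S$ be the sum of the step sizes in that iteration. We have $th(t)\le1+h(t)$, and $Q_B\le C(1+\sqrt{\Lambda\pi_j})$ by (7). Lemma 4.3 and the arithmetic-geometric mean inequality give

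$$\pi_{j+1}\le e^{-\kappa S_j/2}\pi_j+CL^2\big(1+\sqrt{\Lambda\pi_j}\big)\le e^{-\kappa S_j/2+\kappa\theta/8}\,\pi_j+\frac{CL^4\Lambda}\kappa .$$

A step multiplies $x^Ts$ by at least $e^{-2\alpha}$, while $x^Ts/\mu$ remains in $[n/L^2,3\Psi_0]$. Therefore, for $r\le j$,

$$2\sum_{i=r}^{j-1}S_i\ge\theta(j-r)-2\log(\bar tL).$$

Since $(\bar tL)^{\kappa/2}\le2L$, iterating the recursion yields

$$\pi_j\le2Le^{-\kappa\theta j/8}\pi_0+\frac{CL^5\Lambda}{\kappa^2}.\tag{12}$$

As $\pi_0\le n$, the second term dominates after $O(L/\kappa)$ outer iterations. From then on, $U\le CL^3\Lambda/\kappa$. There are $O(\log\frac n\epsilon)$ outer iterations in all, so Theorem 4.7 bounds the total by

$$CL^4\Big(\frac{\tau^{1/3}L}\kappa+\frac{L^3\Lambda}\kappa\log\frac n\epsilon\Big).$$

If $\|v^{\rm st}\|_\infty=O(1)$, then $\pi_0=O(L^2)$, and the second term of (12) dominates from the start. ∎

The last assertion applies to the starting point of Example 5.5 in [6].

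## 5. Worst-case test problems

We keep the constraints of that example: $n=2m$, $A=(I\ \ I)$ and $b=2\mathbf e$. A block consists of primal variables $x,x'$ and dual slacks $s,s'$ with

$$x+x'=2,\qquad s-s'=\gamma,$$

where $\gamma$ is the difference of the two costs. Put $w=x's'$ and $\Gamma=xs+x's'$.

Choose positive parameters $T,\delta,D_0,w_0,\bar s$ with $\delta\le1/100$ and $\delta T\le1$. Set

$$c_0=e^{-26},\qquad c_1=e^{D_0+4},\qquad\Gamma_0=\frac{40c_1w_0}{\delta^2},\qquad K=\lceil T/\delta\rceil+1 .$$

There are two kinds of blocks.

- For $j=1,\dots,K$, *gate* $j$ has $\gamma=\frac12\Gamma_0e^{-j\delta}$. It starts at the unique point with $w=w_0$ and $xs=\Gamma_0-w_0$.
- The other $m-K$ blocks are *idle*. They have $\gamma=0$ and start at $x=x'=1$, $s=s'=\bar s$.

Each gate starts near the wrong endpoint of its interval and must turn toward the other one. The costs are chosen so that the gates turn one after another.

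Number the inner iterations $l=0,1,\dots$ across all outer iterations, and let $\mu_l$ be the parameter used in iteration $l$. In this section,

$$\rho_l=\prod_{j<l}(1-\alpha_j),\qquad t_l=-\log\rho_l .$$

By symmetry, an idle block keeps $x=x'=1$ and $s=s'$. As long as all step sizes are less than one, it satisfies

$$s^+=s\,(1-\alpha+\alpha\chi(v)),\qquad s\ge\rho_l\bar s.\tag{13}$$

The next lemma and Theorem 5.2 use only that $h>0$, $h(1)=1$, and $th(t)$ is nonincreasing. They therefore also cover the logarithmic KF, for which $h(t)=1/t$.

**Lemma 5.1.** *Let $V\ge1$ and $\chi(V)T\le D_0$. Suppose that $t_l\le T$ and $\mu_lV^2\le c_0\rho_lw_0$ for all $l<N$. Then, whatever the step sizes, $\alpha_l<1$ and $\sigma_l:=t_{l+1}-t_l\le3\delta$ for all $l<N$.*

*Proof.* Call gate $j$ *open* at iteration $l$ if $a:=j\delta-t_l\ge\delta$. When $t_l\le T$, gate $K$ is open, and the first open gate has $a<2\delta$. Along with the assertion, we prove by induction that every open gate satisfies

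$$c_0\le\frac{w}{\rho_lw_0}\le c_1,\qquad1\le\frac\Gamma{\rho_l\Gamma_0}\le1+\frac\delta{10}.\tag{14}$$

This is true for $l=0$. Assume it for some $l<N$, and consider an open gate. Put $\nu=s'/s$ and $\xi=x'/x$.

*Position of the gate.* From $2s=\Gamma+x'\gamma$ and $2\gamma=\rho_l\Gamma_0e^{-a}$, we get

$$1-\nu=\frac\gamma s=\frac{e^{-a}}{\Gamma/(\rho_l\Gamma_0)+x'e^{-a}/2}.$$

Thus $\nu\ge1-e^{-a}\ge\delta/2$. Since $s\ge\rho_l\Gamma_0/2$, we have $x'=w/(\nu s)\le\delta/10$, and so $\xi\le\delta/10$. The displayed formula now also gives $\nu\le a+0.15\,\delta$.

The scaled coordinates satisfy $v'^2=w/\mu_l\ge V^2$ and $v'^2/v^2=\xi\nu\le\delta/10$. Since $t^2\chi(t)$ is nonincreasing,

$$\chi(v')\le\chi(V)\le1,\qquad v^2\chi(v)\le v'^2\chi(v'),\qquad\chi(v)\le\delta/10 .$$

*Length of the step.* In this block, (3) gives $p=-\xi p'$ and $q=\nu q'$. Hence

$$-q'=\frac{1-\chi(v)+\xi(1-\chi(v'))}{\nu+\xi},\qquad\frac{1-\delta/10}{\nu+\xi}\le-q'\le\frac1\nu\le1+\frac1a .$$

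For the first open gate, $\nu+\xi<2.25\,\delta$. Positivity of its new slack $s'$ forces $\alpha_l<2.26\,\delta$. Therefore $\alpha_l\le\sigma_l\le3\delta$.

*Preservation of (14).* Take a gate that is still open after the step, so that $a\ge\sigma_l+\delta$. Then

$$r:=-\alpha_lq'\le\sigma_l(1+1/a)\le0.8,\qquad \frac{w^+}w=(1-r)\big(1+r-\alpha_l+\alpha_l\chi(v')\big).$$

The last product is at least $(1-\alpha_l)(1-r^2)$. By the arithmetic-geometric mean inequality, it is at most $e^{-\alpha_l+\alpha_l\chi(V)}$. Consequently,

$$e^{-2r^2}\le\frac{w^+}{(1-\alpha_l)w}\le e^{\alpha_l\chi(V)+\alpha_l^2}.$$

This gate was open at all earlier iterations. Summing over iterations $0,\dots,l$, we have

$$\sum\sigma\le T+3\delta,\qquad \sum\frac\sigma{a^2}\le\int_\delta^\infty\frac{da}{a^2}=\frac1\delta.$$

It follows that

$$\sum r^2\le6\delta\Big(T+3\delta+\frac1\delta\Big)<13,\qquad\sum\big(\alpha\chi(V)+\alpha^2\big)\le(\chi(V)+3\delta)(T+3\delta)<D_0+4 .$$

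This proves the first part of (14).

By (5), $(1-\alpha_l)\Gamma\le\Gamma^+\le(1-\alpha_l)\Gamma+2\alpha_lw$. So each step increases $\Gamma/(\rho\Gamma_0)$ by an amount between $0$ and $\sigma_l\delta^2/15$. The total increase is at most $(T+3\delta)\delta^2/15\le\delta/10$, which proves the second part. ∎

**Theorem 5.2.** *Let $\psi$ be $\psi_H$, $\psi_E$ or the logarithmic KF, and let $n=2m$ be large. There are an objective on the box $[0,2]^m$ and an admissible starting point for which the first outer iteration takes $\Omega(\tau^{1/3})$ inner iterations, for every choice of step sizes.*

*Proof.* Take

$$T=D_0=\tfrac12\log\frac1{1-\theta},\qquad V=1,\qquad w_0=1/c_0,\qquad\delta=M\tau^{-1/3},$$

where $M$ is a constant. Put $\lambda=e^{T/2}>1$. Note that $K=O(n^{2/3})<m$.

At the start, all gate coordinates of $v$ are at least one. The gates thus contribute at most $K\Gamma_0/2=O(\tau/M^3)$ to $\Psi$. Choose $M$ so that this is at most $(1-\lambda^{-1/2})\tau$. Then choose $\bar s>1$ with

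$$(n-2K)\,\psi(\sqrt{\bar s})=\lambda^{-1/2}\tau .$$

The starting point is admissible.

In the first outer iteration, $\mu=e^{-2T}$. While $t_l\le T$, we have $\mu\le\rho_l$, so Lemma 5.1 applies. By (13), the idle coordinates satisfy $v_i\ge\lambda\sqrt{\bar s}$. Convexity and $\psi(1)=0$ give $\psi(\lambda t)\ge\lambda\psi(t)$ for $t\ge1$. Hence $\Psi(v)\ge\lambda^{1/2}\tau>\tau$.

The inner loop therefore continues until $t_l>T$. This takes at least $T/(3\delta)$ steps. ∎

Theorems 4.7 and 5.2 determine the exponent $1/3$ for every fixed $k\ge2$.

With $\psi_H$, the gates can survive many updates, because $\chi(V)$ is exponentially small. We say that a step-size rule has *growth at most $G$*, where $G\ge1$, if $x^+\le Gx$ and $s^+\le Gs$ at every step. Rule (8) has growth at most $2$.

**Theorem 5.3.** *Let $\psi=\psi_H$, $\Lambda\ge10$ and $G\ge1$, and let $n=2m$ be large in terms of $G$. There are an objective on $[0,2]^m$ and an admissible starting point for which every rule with growth at most $G$ takes*

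$$\Omega\Big(n^{1/3}\min\Big\{\log\frac n\epsilon,\ n^{1/4},\ e^{\sqrt\Lambda/2}\Big\}^{2/3}\Big)$$

*inner iterations in total. The implied constant depends only on $G$. The starting point is also admissible for $\psi_E$.*

*Proof.* Take $D_0=1$, $V=\sqrt{\Lambda/10}$, $\bar s=\Lambda$, $w_0=\Lambda/c_0$, and

$$T=\frac1M\min\Big\{\log\frac n\epsilon,\ n^{1/4},\ e^{\sqrt\Lambda/2}\Big\},\qquad\delta=M(T/n)^{1/3}.$$

For large $n$, we have $\delta\le1/100$ and $K\le3T/\delta\le3\sqrt n/M$. We also have

$$\delta T\le M^{-1/3},\qquad K\Gamma_0\le\frac{120c_1\tau}{c_0M^3},\qquad\chi(V)T\le\frac{e^2}M,$$

where the last inequality uses Lemma 3.1. Choose $M\ge2$, depending only on $G$, so that

$$K\Gamma_0\le\tau,\qquad\chi(V)T\le\tfrac1{10},\qquad80GK^2\le\tau .\tag{15}$$

Initially $v\ge\mathbf e$ and $x^Ts\le2\tau$. So the starting point is admissible for both KFs.

It suffices to show that the run has at least $T/(3\delta)$ inner iterations. We may assume that it ends after at most $K$ of them. We claim that

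$$\phi_l:=\mu_l/\rho_l\le10$$

at every inner iteration with $t_l\le T$. This is exactly the condition on $\mu_l$ in Lemma 5.1.

We have $\phi_0\le1$. Suppose that the claim holds through iteration $l$. Lemma 5.1 then shows that the step sizes so far are at most $0.03$. By (13) and (15), the idle blocks satisfy $v\ge V$ and $s\le2\rho_l\Lambda$.

For a coordinate of any gate, the growth condition gives

$$\alpha\chi(v_i)=\alpha(1+p_i+q_i)\le2G.$$

Thus $\alpha h(v_i)\le2G$ when $v_i\le1$, and $\alpha v_ih(v_i)\le2G$ in all cases. By (5), each step increases the total gap of the gates, divided by $\rho$, by at most $80GK$. Together with (15), this yields $x^Ts\le4\rho_l\tau$.

Since iteration $l$ is executed, Lemma 3.1 gives

$$\tau<\Psi(v)\le\frac{x^Ts}{2\mu_l}+\sum_{v_i<1}h(v_i)\le\frac{2\tau}{\phi_l}+\frac{4GK}{\alpha_l}.$$

Also $\phi_{l+1}\le\phi_l/(1-\alpha_l)$. There are two cases.

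- If $\phi_l<4$, then $\phi_{l+1}<5$.
- If $\phi_l\ge4$, then $\alpha_l\le8GK/\tau\le1/(10K)$, so $\phi_{l+1}\le e^{1/(5K)}\phi_l$.

There are at most $K$ steps, and hence $\phi_{l+1}\le5e^{1/5}<10$. The claim follows.

Suppose now that the run ends with $t_l\le T$. By (13), the final gap is at least $e^{-T}\tau/2$. By Lemma 4.1 and the stopping rule, it is less than $5\tau\epsilon/n$. This contradicts $T\le\frac12\log\frac n\epsilon$ for large $n$. So $t_l$ must pass $T$, which takes at least $T/(3\delta)$ steps by Lemma 5.1. ∎

**Corollary 5.4.** *Let $\tau=n\log^2n$ and $\epsilon=\exp(-n^{1/4})$, with $n$ even and large. There are a problem on a box and a starting point, admissible for both KFs, with the following properties.*

- *With $\psi_H$, every rule of bounded growth, including (8), needs $\Omega(\sqrt n)$ inner iterations.*
- *With $\psi_E$, rule (8) needs $O(n^{1/3}\log^{12}n)$ inner iterations.*

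*Proof.* Apply Theorems 5.3 and 4.8 with $\Lambda=\log^2n$. ∎

## 6. Conclusions and remarks

On block-diagonal problems with bounded blocks and $\tau=\Theta(n)$, a large update costs $n^{1/3}$ inner iterations in the worst case, up to logarithmic factors, under the best step-size rule. The lower bound holds on the box used in the experiments of [6]. It applies to the default step, to the practical step of those experiments, and to exact line search. It needs a different objective, and a starting point that is admissible but has a few large products $x_is_i$. When the initial products are bounded, rule (8) has only polylogarithmic dependence on $n$.

The upper bounds are proved for rule (8) only. Their dependence on $k$ comes mainly from Lemma 4.5 and is not made explicit. They describe the algorithm applied to the whole problem with a common step size, not the difficulty of solving the blocks separately.

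The hyperbolic barrier term pushes very weakly on coordinates well above one, so an imbalance between blocks can persist. For $\tau=\Theta(n)$, this changes only the constants in our bounds. Corollary 5.4 shows that, for a slightly larger threshold and very high accuracy, it costs a power of $n$. We do not know whether the growth condition in Theorem 5.3 can be removed.
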